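\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\newtcolorbox{theorembox}{colback=white,colframe=black}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\rnd}{rnd}

\title{A Short Proof of the Interpolation Error Bounds\\
for Logarithmic Number Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logarithmic number system (LNS) adds and subtracts by interpolating the
functions $\log_2(1\pm2^x)$ from tables. Nguyen, Solovyev and Gopalakrishnan
bounded the worst-case fixed-point error of first-order interpolation, with
and without error correction. We give a short proof of both bounds with the
same constants and in the same setting: no overflow, $x\le0$ for addition,
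and $x\le-1$, with $-1$ a table point, for subtraction. All the interpolation
errors, for both operations, are multiples of members of a single family of
integrals. One application of Rolle's theorem orders the normalized members
and locates the largest gap between them. We also recover the same authors'
co-transformation bound, under the condition, implicit in their proof, that
the exact and computed arguments of the interpolator are at most $-1$.
\end{abstract}

\section{Introduction}

An LNS represents a real number by its sign and a fixed-point approximation
to the logarithm of its magnitude. Products and quotients are then cheap,
while sums and differences need look-up tables. To choose the size of these
tables, a designer needs a worst-case error bound in terms of their spacing
and the working precision.

Nguyen, Solovyev and Gopalakrishnan~\cite{NSG} obtained such bounds for three
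techniques: first-order Taylor approximation, error correction, and
co-transformation. Their main result is the bound for error correction. Its
proof rests on nine lemmas, treats addition and subtraction separately, and
uses computer algebra. The purpose of this paper is to shorten that proof.
\begin{itemize}
\item We prove the error-correction bound (Theorem~\ref{thm:ec}) from three
short lemmas, each covering both operations. The Taylor bound
(Theorem~\ref{thm:taylor}) is obtained on the way. The constants are those
of~\cite{NSG}, and every calculation can be checked by hand.
\item For completeness we derive the co-transformation bound
(Theorem~\ref{thm:co}), assuming that the interpolator's exact and computed
arguments are at most $-1$. Here the argument is essentially that
of~\cite{NSG}, with this assumption made explicit.
\end{itemize}

\paragraph{Problem statement.}
For $p>q$ we have $\log_2(2^p\pm2^q)=p+\Phi^\pm(q-p)$, where
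\[
\Phi^+(x)=\log_2(1+2^x),\qquad \Phi^-(x)=\log_2(1-2^x).
\]
Barring overflow, adding $p$ is exact, so the task is to bound the absolute
error in $\Phi^\pm$. Interpolation is used for $\Phi^+$ on $(-\infty,0]$ and
for $\Phi^-$ on $(-\infty,-1]$, with a uniform table starting at the right
endpoint. Co-transformation handles $\Phi^-$ on $(-1,0)$.

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:background}
defines the algorithms and constants, and Section~\ref{sec:overview} explains
the idea. Sections~\ref{sec:taylor} and~\ref{sec:ec} contain the entire proof
of the main theorem. Section~\ref{sec:co} treats co-transformation, whose
range condition is examined in Appendix~\ref{app:range}.
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\paragraph{The European Logarithmic Microprocessor~\cite{AEM,ELM}.}
The interpolation scheme comes from this project. It exploits the observation
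that the Taylor error has almost the same shape in every table interval. The
co-transformation considered here goes back to Coleman~\cite{Coleman}.

\paragraph{The error analysis of Nguyen, Solovyev and
Gopalakrishnan~\cite{NSG}.}
This is the closest work: our three theorems are its Theorems~5.3, 6.8
and~7.2. To control the shape of the error, it computes a limiting shape by
l'H\^opital's rule, proves monotonicity in the table index by repeated
differentiation, and then maximizes the gap between the extreme shapes by a
separate calculation for each operation.

\paragraph{Machine-checked analyses.}
Arnold, Bailey and Cowles~\cite{ABC} verified an LNS whose addition reads a
full table, without interpolation. We also recall a later conference
version~\cite{NSAG} of~\cite{NSG}, with Lean~4 proofs and with spacing
conditions for co-transformation like those in Appendix~\ref{app:range}. Its
text was not available to us, so our numbering and our comparison of proofs
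refer to the January 2024 preprint.

\paragraph{Single crossing.}
If two probability densities cross once, their distribution functions are
ordered and are farthest apart at the crossing. This classical argument
underlies the likelihood-ratio order~\cite[Section~1.C]{SS}. It is closely
related to the monotone form of l'H\^opital's rule~\cite[Theorem~148]{HLP},
whose history is traced by Kwong~\cite{Kwong}. Lemma~\ref{lem:cross} is an
instance, which we prove directly.

\paragraph{Comparison.}
We keep from~\cite{NSG} the division into error sources, the accounting of
roundings, and the use of convexity for the index error and for
co-transformation. Our contribution is to factor the remainder as
in~\eqref{eq:factor} and apply single crossing to the resulting family. This
replaces Lemmas~5.1, 5.2, 6.1--6.3, 6.5 and~6.6 of that paper. No result
quoted in this section is used in our proofs.

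\section{Background and Notation}\label{sec:background}

\paragraph{Arithmetic.}
Fixed-point sums and differences are exact, and overflow is excluded. Table
entries and products are rounded up, down or to nearest. We write $\rnd(y)$
or $\overline y$ for the rounded value of $y$, and $\epsilon>0$ for the
machine epsilon. Thus $|\overline y-y|\le\epsilon$. Since $0$ and $1$ are
representable, $y\in[0,1]$ implies $\overline y\in[0,1]$.

\paragraph{Taylor approximation.}
Let $\Phi$ be $\Phi^+$ or $\Phi^-$, and put $x_0=0$ or $x_0=-1$ respectively.
The symbol $\pm$ always follows this choice. The table points are the
multiples of $\Delta>0$ that are at most $x_0$, and $x_0$ is assumed to be
one of them. For $x\le x_0$ put
\[
i=\lceil x/\Delta\rceil\Delta,\qquad r=i-x\in[0,\Delta).
\]
The assumption on $x_0$ serves only to give $i\le x_0$, which is also the
range of $i$ in~\cite{NSG}. The exact and computed Taylor approximations are
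\[
\hat\Phi_T(x)=\Phi(i)-r\Phi'(i),\qquad
\tilde\Phi_T(x)=\overline{\Phi(i)}-\rnd\bigl(r\,\overline{\Phi'(i)}\bigr).
\]
For real $i\le x_0$ and $0\le r\le\Delta$, define the remainder and its
\emph{shape} by
\[
E(i,r)=\Phi(i-r)-\Phi(i)+r\Phi'(i),\qquad
Q(i,r)=\frac{E(i,r)}{E(i,\Delta)}.
\]
Equation~\eqref{eq:factor} will show that the denominator is nonzero.

\paragraph{Error correction.}
This technique stores the amplitudes $E(i,\Delta)$ and one reference shape
$Q(c,\cdot)$, where $c\le x_0$. The shape is sampled at spacing
$\Delta_P\in(0,\Delta]$. With $\hat r=\lfloor r/\Delta_P\rfloor\Delta_P$, the
computed value is\footnote{In~\cite{NSG}, the displayed definition of
$\tilde\Phi_{EC}$ has two signs reversed and the formula for $\hat r$ is
misprinted. We use the versions that its proofs analyze.}
\[
\tilde\Phi_{EC}(x)=\tilde\Phi_T(x)
 +\rnd\bigl(\overline{E(i,\Delta)}\;\overline{Q(c,\hat r)}\bigr).
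\]

\paragraph{The constants.}
Put $X=2^\Delta$ and
\[
Q_\infty(r)=\frac{2^{-r}+r\ln2-1}{2^{-\Delta}+\Delta\ln2-1}.
\]
For addition, let $U=Q_\infty$, $L=Q(0,\cdot)$ and
\begin{equation}\label{eq:rplus}
r^*=\log_2\frac{-X\bigl(2\ln(X+1)-\ln X-2\ln2\bigr)}
 {2X\bigl(\ln(X+1)-\ln X-\ln2\bigr)+X-1}.
\end{equation}
For subtraction, let $U=Q(-1,\cdot)$, $L=Q_\infty$ and
\begin{equation}\label{eq:rminus}
r^*=\log_2\frac{2X\ln X-X\ln(2X-1)}{2X\ln X-2X\ln(2X-1)+2X-2}.
\end{equation}
In both cases the constants of~\cite{NSG} are
\begin{equation}\label{eq:constants}
E_M=|E(x_0,\Delta)|,\qquad Q_R=U(r^*)-L(r^*),\qquad
Q_I=1-L(\Delta-\Delta_P).
\end{equation}

\paragraph{Co-transformation.}
For $x<0$ and a spacing $d>0$, put
\[
y=(\lceil x/d\rceil-1)d,\qquad z=y-x\in[-d,0),\qquad
k=x+\Phi^-(z)-\Phi^-(y).
\]
Then $2^k=(2^x-2^y)/(1-2^y)$, so $1-2^k=(1-2^x)/(1-2^y)$, that is,
\begin{equation}\label{eq:co}
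\Phi^-(x)=\Phi^-(y)+\Phi^-(k).
\end{equation}
Let $I$ be an interpolator that approximates $\Phi^-$ within $E_{\Phi^-}$ at
fixed-point arguments in $(-\infty,-1]$. Given an approximation $w$ of
$\Phi^-(z)$, a \emph{$d$-step at $x$} returns
\[
\overline{\Phi^-(y)}+I(\tilde k),\qquad\text{where}\quad
\tilde k=x+w-\overline{\Phi^-(y)}.
\]
The step is \emph{in range} if $k,\tilde k\le-1$. The algorithm has two
fixed-point spacings $0<\Delta_a\le\Delta_b<1$, and reads all overlined
values from tables. It treats a fixed-point input $x\in(-1,0)$ as follows.
\begin{description}
\item[Case 1: $x\ge-\Delta_a$.] Return $\overline{\Phi^-(x)}$.
\item[Case 2: $-\Delta_b\le x<-\Delta_a$.] Take a $\Delta_a$-step with
$w=\overline{\Phi^-(z)}$.
\item[Case 3: $x<-\Delta_b$.] Take a $\Delta_b$-step, obtaining $w$ by
applying the step of Case~2 at the point $z$.
\end{description}

\section{High Level Overview of the Proof}\label{sec:overview}

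Besides rounding, error correction makes two approximations. It replaces
$Q(i,r)$ by $Q(c,r)$, causing the \emph{ratio error}, and then replaces $r$
by $\hat r$, causing the \emph{index error}. The ratio error is the difficult
one.

We describe a table point by the signed parameter $a=\pm2^i$. For $a>-1$ and
$0\le r\le\Delta$, define
\begin{equation}\label{eq:family}
G_a(r)=\int_0^r\frac{2^t-1}{2^t+a}\,dt,\qquad g_a=G_a(\Delta)>0,\qquad
F_a(r)=\frac{G_a(r)}{g_a}.
\end{equation}
Each $F_a$ increases from $0$ to $1$. We will see that $Q(i,\cdot)=F_a$.
Addition uses $0<a\le1$, subtraction uses $-\frac12\le a<0$, and $Q_\infty$
is the member $F_0$ between them, so no limit has to be taken.

The sign of $F_u'(r)-F_v'(r)$ is that of an affine function of $2^r$. This
one fact orders the shapes and gives a linear equation for $2^{r^*}$. In
particular, we never differentiate a shape with respect to the table index.

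\section{Error Bound of First-Order Taylor Approximation}\label{sec:taylor}

The first lemma factors the remainder and bounds its size.

\begin{lemma}\label{lem:factor}
Let $i\le x_0$, $0\le r\le\Delta$ and $a=\pm2^i$. Then
\begin{equation}\label{eq:factor}
E(i,r)=\frac{a}{1+a}\,G_a(r).
\end{equation}
Moreover, $Q(i,r)=F_a(r)$ and $|E(i,r)|\le E_M$.
\end{lemma}

\begin{proof}
Since $\Phi'(i-t)=a/(2^t+a)$, we have
\[
\Phi'(i)-\Phi'(i-t)=\frac{a}{1+a}\cdot\frac{2^t-1}{2^t+a}.
\]
Integrating over $[0,r]$ gives~\eqref{eq:factor}, and hence $Q(i,r)=F_a(r)$.
Expanding $(1+a)(2^t+a)/|a|$ gives
\[
|E(i,r)|=\int_0^r\frac{2^t-1}{|a|+2^t/|a|\pm(1+2^t)}\,dt .
\]
The denominator is positive, and $s+2^t/s$ decreases for $0<s\le1$ because
$2^t\ge1$. So the integral is largest when $i=x_0$ and $r=\Delta$.
\end{proof}

Adding the rounding errors gives the Taylor bound.

\begin{theorembox}
\begin{theorem}\label{thm:taylor}
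In the setting of Section~\ref{sec:background}, for both operations and all
$x\le x_0$,
\[
|\Phi(x)-\tilde\Phi_T(x)|<E_M+(2+\Delta)\epsilon .
\]
\end{theorem}
\end{theorembox}

\begin{proof}
Rounding $\Phi(i)$, $\Phi'(i)$ and the product changes the result by at most
$\epsilon$, $r\epsilon$ and $\epsilon$ respectively. Hence
\begin{equation}\label{eq:round}
|\hat\Phi_T(x)-\tilde\Phi_T(x)|<(2+\Delta)\epsilon .
\end{equation}
Also $|\Phi(x)-\hat\Phi_T(x)|=|E(i,r)|\le E_M$ by Lemma~\ref{lem:factor}.
\end{proof}

\section{Error Bound of the Error Correction Technique}\label{sec:ec}

The next lemma compares any two members of the family~\eqref{eq:family}.

\begin{lemma}\label{lem:cross}
Let $-1<u<v$. Then $F_u-F_v$ is nonnegative on $[0,\Delta]$, and attains its
maximum at a point $\rho\in(0,\Delta)$ given by
\begin{equation}\label{eq:rho}
2^\rho=\frac{vg_v-ug_u}{g_u-g_v}.
\end{equation}
\end{lemma}

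\begin{proof}
The difference $D=F_u-F_v$ vanishes at $0$ and at $\Delta$, and
\[
D'(r)=\frac{2^r-1}{g_ug_v(2^r+u)(2^r+v)}
 \Bigl[vg_v-ug_u-(g_u-g_v)2^r\Bigr].
\]
The fraction is positive for $r>0$, so by Rolle's theorem the bracket
vanishes at some $\rho\in(0,\Delta)$. The bracket is strictly decreasing,
since $g_u>g_v$ by~\eqref{eq:family}. Thus $\rho$ satisfies~\eqref{eq:rho},
and $D$ rises from $0$ on $[0,\rho]$ and falls to $0$ on $[\rho,\Delta]$.
\end{proof}

We now specialize it to bound the ratio error and the index error.

\begin{lemma}\label{lem:shape}
For $i,c\le x_0$ and $0\le r<\Delta$,
\[
|Q(i,r)-Q(c,r)|\le Q_R,\qquad |Q(c,r)-Q(c,\hat r)|\le Q_I .
\]
\end{lemma}

\begin{proof}
Take $(u,v)=(0,1)$ for addition and $(u,v)=(-\frac12,0)$ for subtraction. We
first identify the constants. Direct integration gives
$G_0(r)\ln2=2^{-r}+r\ln2-1$, so $F_0=Q_\infty$. With Lemma~\ref{lem:factor},
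this shows that $U=F_u$ and $L=F_v$. The formula for $G_0$,
and~\eqref{eq:factor} at $i=x_0$, give
\begin{align*}
g_0\ln2&=\ln X+1/X-1,\\
g_1\ln2&=2\ln(X+1)-\ln X-2\ln2,\\
g_{-1/2}\ln2&=2\ln X-\ln(2X-1).
\end{align*}
The right side of~\eqref{eq:rho} is $g_1/(g_0-g_1)$ for addition and
$g_{-1/2}/(2g_{-1/2}-2g_0)$ for subtraction. Multiplying numerator and
denominator by $-X\ln2$ in the first case, and by $X\ln2$ in the second,
yields the fractions in~\eqref{eq:rplus} and~\eqref{eq:rminus}. So
$\rho=r^*$.

\emph{Ratio error.} Every shape is $F_a$ for some $a\in[u,v]$. By
Lemma~\ref{lem:cross}, both $Q(i,r)$ and $Q(c,r)$ lie in $[L(r),U(r)]$, an
interval of length at most $U(r^*)-L(r^*)=Q_R$.

\emph{Index error.} Let $a=\pm2^c$. The derivative
$F_a'(t)=g_a^{-1}\bigl(1-\frac{1+a}{2^t+a}\bigr)$ is nonnegative and
increasing on $[0,\Delta]$. Since $0\le r-\hat r\le\Delta_P$, its integral
over $[\hat r,r]$ is at most its integral over $[\Delta-\Delta_P,\Delta]$.
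As $F_a\ge L$, we get
\[
0\le F_a(r)-F_a(\hat r)\le1-F_a(\Delta-\Delta_P)\le Q_I. \qedhere
\]
\end{proof}

The main theorem follows by collecting these estimates.

\begin{theorembox}
\begin{theorem}\label{thm:ec}
In the setting of Section~\ref{sec:background}, let $c\le x_0$ and
$0<\Delta_P\le\Delta$, and let $E_M,Q_R,Q_I$ be as in~\eqref{eq:constants}.
For both operations and all $x\le x_0$,
\[
|\Phi(x)-\tilde\Phi_{EC}(x)|\le(4+\Delta)\epsilon+E_M(Q_R+Q_I+\epsilon).
\]
\end{theorem}
\end{theorembox}

\begin{proof}
Put $e=E(i,\Delta)$ and $p=Q(c,\hat r)$. By Lemma~\ref{lem:factor},
$|e|\le E_M$ and $p\in[0,1]$, so $\bar p\in[0,1]$. Since
$\Phi(x)=\hat\Phi_T(x)+eQ(i,r)$,
\[
\Phi(x)-\tilde\Phi_{EC}(x)
=\bigl(\hat\Phi_T(x)-\tilde\Phi_T(x)\bigr)
+e\bigl(Q(i,r)-\bar p\bigr)
+(e-\bar e)\bar p
+\bigl(\bar e\bar p-\rnd(\bar e\bar p)\bigr).
\]
In absolute value, the first term is at most $(2+\Delta)\epsilon$
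by~\eqref{eq:round}, the second is at most $E_M(Q_R+Q_I+\epsilon)$ by
Lemma~\ref{lem:shape}, and the last two are at most $\epsilon$ each.
\end{proof}

\section{Error Bound of the Co-transformation Technique}\label{sec:co}

For $m,\eta\ge0$ define the nonnegative increasing functions
\[
\omega(m)=\Phi^-(-1-m)-\Phi^-(-1),\qquad
B(\eta)=\epsilon+\omega(\eta+\epsilon)+E_{\Phi^-}.
\]
The following lemma shows that $B$ bounds the effect of one step.

\begin{lemma}\label{lem:step}
If a step is in range and $|w-\Phi^-(z)|\le\eta$, then its output is within
$B(\eta)$ of $\Phi^-(x)$.
\end{lemma}

\begin{proof}
The derivative $(\Phi^-)'(t)=-1/(2^{-t}-1)$ is negative and decreasing for
$t<0$. So $\Phi^-$ varies by at most $\omega(m)$ on any subinterval of
$(-\infty,-1]$ of length at most $m$. As $|k-\tilde k|\le\eta+\epsilon$, we
obtain $|\Phi^-(k)-I(\tilde k)|\le\omega(\eta+\epsilon)+E_{\Phi^-}$.
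By~\eqref{eq:co}, the only other error is the rounding of $\Phi^-(y)$.
\end{proof}

\begin{theorembox}
\begin{theorem}\label{thm:co}
Let $x\in(-1,0)$ be a fixed-point input for which every step taken is in
range. Then co-transformation computes $\Phi^-(x)$ with error at most
\[
\epsilon+\omega(E_{k_2})+E_{\Phi^-},\qquad\text{where}\quad
E_{k_2}=2\epsilon+\omega(2\epsilon)+E_{\Phi^-}.
\]
\end{theorem}
\end{theorembox}

\begin{proof}
By Lemma~\ref{lem:step}, the errors in Cases 1, 2 and 3 are at most
$\epsilon$, $B(\epsilon)$ and $B(B(\epsilon))$. These three numbers are
nondecreasing, and the last is the stated bound because
$E_{k_2}=B(\epsilon)+\epsilon$.
\end{proof}

The bound in~\cite{NSG} is the maximum of $B(\epsilon)$ and $B(B(\epsilon))$,
which is the same number. The range condition is absent from the statement
there, but the proof uses it when applying that paper's Lemma~7.1 to $k$ and
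$\tilde k$. Appendix~\ref{app:range} shows that the condition can fail, and
how to guarantee it.

\section{Concluding Remarks}\label{sec:conclusion}

\subsection{Contribution}
In the setting of Section~\ref{sec:background}, the error-correction bound
of~\cite{NSG} follows from the factorization~\eqref{eq:factor}, Rolle's
theorem and convexity. The two expressions~\eqref{eq:rplus}
and~\eqref{eq:rminus}, previously found by separate optimizations, are both
instances of~\eqref{eq:rho}. Since the bounds are unchanged, we refer
to~\cite[Section~8]{NSG} for numerical evidence on their tightness.

\subsection{Future Directions}
Lemma~\ref{lem:cross} holds for every pair $-1<u<v$. It therefore gives the
exact largest ratio error between any two table points at a common spacing
$\Delta$, which may help in choosing $c$ or in sharing reference shapes among
parts of a table. Our proof has not been machine-checked, and it would be
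useful to see how much it shortens a formal development.

\begin{thebibliography}{9}

\bibitem{NSG}
T.~S. Nguyen, A.~Solovyev and G.~Gopalakrishnan.
Rigorous error analysis for logarithmic number systems.
arXiv:2401.17184, January 2024.

\bibitem{AEM}
J.~N. Coleman, E.~I. Chester, C.~I. Softley and J.~Kadlec.
Arithmetic on the European Logarithmic Microprocessor.
\emph{IEEE Transactions on Computers} 49(7):702--715, 2000.

\bibitem{ELM}
J.~N. Coleman, C.~I. Softley, J.~Kadlec, R.~Matousek, M.~Tichy, Z.~Pohl,
A.~Hermanek and N.~F. Benschop.
The European Logarithmic Microprocessor.
\emph{IEEE Transactions on Computers} 57(4):532--546, 2008.

\bibitem{Coleman}
J.~N. Coleman.
Simplification of table structure in logarithmic arithmetic.
\emph{Electronics Letters} 31(22):1905--1906, 1995.

\bibitem{ABC}
M.~G. Arnold, T.~A. Bailey and J.~R. Cowles.
Towards automated verification of logarithmic arithmetic.
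arXiv:2411.12923, 2024.

\bibitem{NSAG}
T.~S. Nguyen, A.~Solovyev, M.~G. Arnold and G.~Gopalakrishnan.
Rigorous error analysis for logarithmic number systems.
\emph{IEEE Symposium on Computer Arithmetic (ARITH)}, 2025.
Cited from memory.

\bibitem{SS}
M.~Shaked and J.~G. Shanthikumar.
\emph{Stochastic Orders}. Springer, 2007.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, 1934.

\bibitem{Kwong}
M.~K. Kwong.
On H\^opital-style rules for monotonicity and oscillation.
arXiv:1502.07805, 2015.

\end{thebibliography}

\appendix
\section{The Range Condition for Co-transformation}\label{app:range}

The hypothesis of Theorem~\ref{thm:co} is not automatic. Suppose that
$\Delta_b\le\frac12$ and that $x=-2\Delta_b+\Delta_a/4$ is representable.
Case~3 takes its inner step at $-\Delta_a/4$. With $q=2^{\Delta_a/4}$, so
that $1<q^3<2$, this step has
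\[
2^k=\frac{q^3-1}{q^4-1}=\frac{1+q+q^2}{1+q+q^2+q^3}>\frac12 ,
\]
and hence $k>-1$. Such a step is avoidable, because the value it computes is
already in the table of Case~1. We claim no novelty for the spacing
conditions below; see Section~\ref{sec:related}.

\begin{proposition}
Modify Case~3 to use $w=\overline{\Phi^-(z)}$ whenever $z\ge-\Delta_a$. If
$\Delta_a\ge4\epsilon$ and $\Delta_b\ge2E_{k_2}$, then every step is in
range, and the bound of Theorem~\ref{thm:co} holds for all fixed-point
$x\in(-1,0)$.
\end{proposition}

\begin{proof}
Every $d$-step is now taken at a point below $-d$, so $y\le-2d$. Therefore
\[
2^k=\frac{2^{-z}-1}{2^{-y}-1}\le\frac{2^d-1}{2^{2d}-1}
=\frac1{2^d+1}\le2^{-1-d/2},
\]
and the step is in range as soon as $|k-\tilde k|\le d/2$. A $\Delta_a$-step
has $|k-\tilde k|\le2\epsilon\le\Delta_a/2$. By Lemma~\ref{lem:step}, the
value $w$ supplied to a $\Delta_b$-step then has error at most $B(\epsilon)$,
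whether it is computed or read from the table. That step thus has
$|k-\tilde k|\le E_{k_2}\le\Delta_b/2$, and its output has error at most
$B(B(\epsilon))$. Cases~1 and~2 are bounded as before.
\end{proof}

\end{document}
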